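# Exact Download Complexity of Linear Regression using Per-Example Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner keeps $n$ regression examples in read-only storage and pays for each one it downloads into working memory. Sharan, Sidford and Valiant (2019) asked how memory, error and downloads trade off in this model, and left open whether limited memory causes any loss. We answer this for Gaussian linear regression with $n$ proportional to the dimension $d$ and any fixed positive noise level. Among all algorithms with $o(d^2)$ bits, which may compute anything and choose examples adaptively, the least error after $tn$ downloads converges to an explicit function $v(t)$. A cyclic variant of SAGA with negative momentum comes arbitrarily close to $v(t)$ with $O(d\log d)$ bits. Random access therefore gives no asymptotic advantage over reading the data in order.

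## 1 Introduction

We study the estimation of $\theta\in\mathbb R^d$ from examples $y_i=\langle a_i,\theta\rangle+\sigma w_i$, $i\le n$, together with the ridge regression problem

$$\min_{x\in\mathbb R^d}\ \frac12\|x\|^2+\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac{(y_i-\langle a_i,x\rangle)^2}{2\sigma^2}.\tag{1}$$

The examples are stored externally. An algorithm repeatedly selects an index, downloads that example in full, and updates a bounded memory.

Incremental methods such as SAGA [7] work this way. Its acceleration SSNM [22] needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ downloads, where $\kappa$ is the condition number of the finite sum. Oracle lower bounds [21] do not show that this is necessary for (1), because one pass reveals the whole problem. Any obstacle has to come from memory.

Following Raz [17], Sharan, Sidford and Valiant [19] proved the first superlinear-memory lower bound for regression. With fresh, almost noiseless samples and $d^2/4$ bits, error $\epsilon$ requires $\Omega(d\log\log(1/\epsilon))$ samples. Recent preprints [16] raise this to $\Omega(d\log(1/\epsilon))$. For discrete learning problems there are also bounds for a constant number of passes in a fixed order [12]. Separately, approximate message passing (AMP) is exactly optimal among full-batch first-order methods [5, 15].

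None of these results lets an arbitrary algorithm revisit examples of its choice. The authors of [19] posed that setting, with $O(d)$ examples in read-only memory, as an open problem. They wrote that any nontrivial gap between bounded and unbounded memory "would be exciting, though may be quite difficult."

**Table 1.** Lower bounds for Gaussian regression.

| | Access to data | Algorithms | Bound |
|---|---|---|---|
| [19] | fresh samples | $d^2/4$ bits | $\Omega(d\log\log\frac1\epsilon)$ |
| [16] | fresh samples | $O(d^2)$ bits | $\Omega(d\log\frac1\epsilon)$ |
| [5, 15] | full passes | first-order methods | exact error |
| This paper | **adaptive random access** | $o(d^2)$ bits | **exact error** |

Two difficulties arise. Different stretches of a run read overlapping sets of examples, so the run is not a protocol between parties with independent inputs. The algorithm also decides what to reread, and this could bias both the examples it picks and those it leaves.

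Our algorithm uses the table update of Zhou's SSNM [22]. That method gives every component its own anchor point and evaluates each gradient at a different point. Its analysis separates the choice of a table entry from the randomness of the step. For the lower bound, we attach a similar table to an arbitrary algorithm and analyze each example at its own posterior mean. We then prove that the choice of what to reread cannot exploit the unknown part of an example.

The paper makes three contributions.

- We determine the optimal error after $tn$ downloads over all adaptive algorithms with $o(d^2)$ bits.
- We show that SSNM's table update, with a suitable momentum schedule and cyclic order, attains this error.
- We derive gaps that hold at arbitrarily small noise. Error $\epsilon$ takes at least $d\ln(1/\epsilon)$ downloads, and at least about $d/(2\epsilon)$ when $n=d$. Solving ill-conditioned instances of (1) takes asymptotically $\frac14\sqrt{n\kappa}\ln(1/\epsilon)$ downloads.

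## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $A$ has rows $a_i$, and $A_I$ is its restriction to the rows in $I$.

**Assumption 1.** The variables $\theta\sim N(0,I_d)$, $a_i\sim N(0,I_d/d)$ and $w_i\sim N(0,1)$ are independent. The noise level $\sigma>0$ is fixed, and $n/d\to\delta\in(0,\infty)$.

An *algorithm with $S$ bits* has a state in $\{0,1\}^S$. At each step it computes an index $i$ from its state. It then replaces the state by any measurable function of the state and $(a_i,y_i)$. The output $\hat\theta$ is a function of the final state. All these maps may depend on the step number and on a free random seed.

Define

$$\varphi(\Gamma)=\frac1{\sigma^2+(1+\Gamma)^{-1}},\qquad \Gamma(t)=\delta\int_{(t-1)_+}^t\varphi(\Gamma(s))\,ds,\qquad v(t)=\frac1{1+\Gamma(t)}.\tag{2}$$

The function $\varphi$ is bounded, increasing, concave and 1-Lipschitz on $[0,\infty)$. Picard iteration gives a unique continuous solution $\Gamma(t)$, which is nondecreasing and Lipschitz.

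We use three standard facts.

**(F1)** [9, 20] If $\mu=N(x,H^{-1})$ with $H\succeq I$, and $p$ is a positive $C^1$ density, then
$$\tfrac12W_2^2(p,\mu)\le \mathrm{KL}(p\|\mu)\le\tfrac12\mathbb E_p\|\nabla\log p(\theta)+H(\theta-x)\|^2 .$$

**(F2)** [14] Uniformly over all $V\subseteq[n]$ and $\Lambda\ge1$,
$$\tfrac1d\operatorname{tr}(\Lambda I+A_V^\top A_V/\sigma^2)^{-1}-u\to0\ \text{ in probability},\qquad\text{where }\ \frac1u=\Lambda+\frac{|V|/d}{\sigma^2+u},\ u>0.$$
For fixed $V$ this is the Marchenko–Pastur law. The normalized trace is $O(d^{-1/2})$-Lipschitz in $A$, so constant deviations have probability $e^{-\Omega(d^2)}$. A union bound and equicontinuity in $\Lambda$ give uniformity.

**(F3)** [8] Let $Y_\eta\sim N(\eta\theta,\eta I)$ be independent of a $\sigma$-field $\mathcal G$ given $\theta$, and let $C_\eta=\operatorname{Cov}(\theta\mid\mathcal G,Y_\eta)$. For $\mathcal G$-measurable $a$, the derivative of $\mathbb E\langle a,C_\eta a\rangle$ is $-\mathbb E\|C_\eta a\|^2$. Hence $\int_0^\infty\mathbb E\|C_\eta a\|^2d\eta\le\mathbb E\langle a,\theta\rangle^2$.

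## 3 Cyclic SAGA with Negative Momentum

> **Algorithm 1.** Split the examples into $b$ nearly equal batches. Set $g=0$, and $\gamma_j=0$, $\phi_j=0$ for each batch $j$.
>
> For $k=1,2,\dots$, with $j$ the next batch in cyclic order:
>
> 1. Set $v_k=(1+\sum_{j'}\gamma_{j'})^{-1}$, $\ x_k=v_k(g+\sum_{j'}\gamma_{j'}\phi_{j'})$ and $\tau_k=\sigma^2/(\sigma^2+v_k)$.
> 2. Download each $i$ in batch $j$, initializing $\Phi_i=y_i$ on its first download, and set
> $$\Phi'=\tau_k\langle a_i,x_k\rangle+(1-\tau_k)\Phi_i,\qquad g\leftarrow g+(\Phi_i-\Phi')a_i/\sigma^2,\qquad\Phi_i\leftarrow\Phi'.$$
> 3. Set $\phi_j=x_k$ and $\gamma_j=\delta/(b(\sigma^2+v_k))$.
>
> After $k$ steps, output $x_{k+1}$.

Two features explain the method.

- *Each example has its own anchor.* Step 2 is the inner-product table update of SSNM. Per-component averaging also appears in [10].
- *The momentum is an Onsager correction.* Put $r_i=(y_i-\Phi_i)/\sigma^2$. Step 2 becomes $r_i\leftarrow(y_i-\langle a_i,x_k\rangle+v_kr_i)/(\sigma^2+v_k)$, which is an AMP update. Mini-batch AMP was studied for one pass in [13], and AMP with partial updates in [18].

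### 3.1 Implementation

The method stores $n$ scalars and $b+O(1)$ vectors, and spends amortized time $O(d)$ per download. We use a fixed number of batch steps, each with a bounded Lipschitz constant with high probability. Words of $O(\log d)$ bits therefore suffice, for a total of $O(d\log d)$ bits.

## 4 Theory

We first compute the error of Algorithm 1.

**Lemma 1.** For fixed $b$ and $k$, $\|x_k-\theta\|^2/d\to v_k$ in probability.

*Proof.* We use state evolution for AMP with memory [2, 6, 15], in the following form. Consider
$$u^k=Ap^k-\sum_{j<k}c_{kj}\rho^j,\qquad g^k=A^\top\rho^k-\sum_{j\le k}c'_{kj}p^j.$$
Here $p^k$ is an entrywise Lipschitz function of $(\theta,g^1,\dots,g^{k-1})$. Likewise $\rho^k$ is one of $(w,u^1,\dots,u^k)$, and may depend on the batch.

Let $P_k$ and $R_k$ be the same functions of scalars $(\Theta,G_1,\dots)$ and $(W,U_1,\dots)$ and a uniform batch. The variables $\Theta,W$ are standard normal. The sequences $G,U$ are centered Gaussian and independent of them and of the batch, with $\mathbb EU_kU_j=\mathbb EP_kP_j$ and $\mathbb EG_kG_j=\delta\,\mathbb ER_kR_j$. If $c_{kj}=\mathbb E\,\partial P_k/\partial G_j$ and $c'_{kj}=\delta\,\mathbb E\,\partial R_k/\partial U_j$, then $\|p^k\|^2/d\to\mathbb EP_k^2$ in probability.

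Algorithm 1 is the case
$$p^k=\theta-x_k=v_k\Big(\theta-\sum_{k-b\le j<k}g^j\Big),\qquad \rho^k=\frac{u^k+\sigma w}{\sigma^2+v_k}\ \text{ on the current batch, and }0\text{ elsewhere}.$$
Let $\gamma^{(j)}$ be the weight set at step $j$. For $j\le k$ we claim that $\mathbb EP_kP_j=v_k$, and that $\mathbb EG_kG_j$ is $\gamma^{(j)}$ if the two steps use the same batch and $0$ otherwise.

The second claim at earlier steps gives $\mathbb EP_kP_j=v_kv_j\cdot v_j^{-1}=v_k$. Then, for a common batch,
$$\mathbb EG_kG_j=\frac\delta b\cdot\frac{\sigma^2+v_k}{(\sigma^2+v_k)(\sigma^2+v_j)}=\gamma^{(j)}.$$
Both claims follow by induction. ∎

Our main theorem says that nothing does better.

**Theorem 1.** Let Assumption 1 hold, and fix $t>0$ and $\epsilon>0$.

**(I) (Lower bound.)** Every sequence of algorithms with $S=o(d^2)$ bits and at most $tn$ downloads satisfies
$$\mathbb P\big(\|\hat\theta-\theta\|^2/d\le v(t)-\epsilon\big)\to0.$$

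**(II) (Upper bound.)** For a large enough constant $b$, Algorithm 1 with at most $tn$ downloads satisfies
$$\mathbb P\big(\|\hat\theta-\theta\|^2/d\ge v(t)+\epsilon\big)\to0.$$

### 4.1 Proof of Theorem 1

For (II), the numbers $1/v_k-1$ obey the left Riemann sum discretization of (2) with step $1/b$. By Gronwall's inequality they are within $O(1/b)$ of $\Gamma(k/b)$. Apply Lemma 1 after $\lfloor tb\rfloor-1$ steps.

The rest of this subsection proves (I). Cutting a run into segments and fixing variables to obtain a product structure is a technique from branching programs [3]. Writing the score of a message as a conditional expectation is used in [1].

#### Step 1: Cutting the run and blurring the features

By fixing the seed and padding, assume that the algorithm is deterministic and makes $T=\lfloor tn\rfloor$ downloads. Fix an integer $M$. Divide the run into $M$ *phases*, and each phase into $K$ *windows*, as evenly as possible. Put $B=2^{MK}$, and let $K\to\infty$ so slowly that
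$$B^p(S+d^{3/2})/d^2\to0\quad\text{for every fixed }p.$$

We identify a window with the set of examples downloaded in it, and let $V_m$ be the set downloaded in phase $m$.

- After a given phase, two examples are in the same *cell* if they lie in exactly the same windows so far. Cells are labeled by these sets of windows, so there are at most $B$ labels.
- An example is *light* if it lies in at most $\sqrt K$ windows so far. At most $T/\sqrt K=o(n)$ examples are not light.
- A union of at most $\sqrt K$ windows is *small*. It has $o(n)$ elements.

Next we move a little noise from the labels to the features. Let $\nu=1/K$ and $\sigma_d^2=(1-\nu)\sigma^2-\nu$. Let $Z$, with rows $z_i$, be an independent copy of $A$, and put
$$y=A\theta+\sigma_dw,\qquad\tilde A=\sqrt{1-\nu}\,A+\sqrt\nu\,Z.$$
Give the algorithm $(\tilde a_i,y_i/\sqrt{1-\nu})$. Given $(\theta,\tilde A)$, these labels are independent Gaussians with means $\langle\tilde a_i,\theta\rangle$ and variance $\sigma^2+\frac\nu{1-\nu}(\|\theta\|^2/d-1)$. The KL divergence from the original model is $O(n\nu^2/d)=o(1)$.

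By Pinsker's inequality it suffices to prove (I) in this model. We keep writing $\sigma$ for $\sigma_d$. Set $\tilde D_i=(\tilde a_i,y_i)$ and $D_i=(a_i,\tilde a_i,y_i)$. The functions $f_i$ use the true features $a_i$.

For a random scalar or vector, $X=o(r)$ will mean $\mathbb E\|X\|^2=o(r^2)$. The quantities $\|A\|$, $\|Z\|$, $\|\theta\|/\sqrt d$, $w_i$ and $\langle a_i,\theta\rangle$ have bounded moments of all orders. So do their products and conditional expectations. For such quantities, convergence in probability implies convergence in $L^2$, and we use this without comment.

#### Step 2: A reference table

Alongside the algorithm we maintain a table that does not affect its run. Every example downloaded so far has an anchor $\phi_i$ and a weight $\gamma_i$. From here on, $x_m$, $v_m$, $\phi_i$ and $\gamma_i$ refer to this table.

Let $O_m$ be the set of examples downloaded before phase $m$ but not during it. As in incremental surrogate methods [11] and expectation propagation [4], define
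$$\Psi_m(x)=\frac12\|x\|^2+\sum_{i\in V_m}f_i(x)+\sum_{i\in O_m}\Big(\langle\nabla f_i(\phi_i),x\rangle+\frac{\gamma_i}2\|x-\phi_i\|^2\Big).$$
Its Hessian is $H_m=\Lambda_mI+A_{V_m}^\top A_{V_m}/\sigma^2$, where $\Lambda_m=1+\sum_{i\in O_m}\gamma_i$. Let $v_m>0$ solve
$$\frac1{v_m}=\Lambda_m+\frac{|V_m|/d}{\sigma^2+v_m}.\tag{3}$$
After phase $m$, compute an approximate minimizer $x_m$ of $\Psi_m$. For $i\in V_m$, set $\phi_i=x_m$ and $\gamma_i=1/(d(\sigma^2+v_m))$.

We compute $x_m$ from $\tilde D$ by *queries*. A query is a sum, over $i\in V_m$, of gradients of $f_i$ at known points, with $\tilde a_i$ in place of $a_i$. Each summand has its coordinates clipped to $[-d,d]$ and rounded to multiples of $d^{-2}$.

We keep a running sum of these rounded gradients at the anchors. One query removes the old entries of $V_m$ from this sum. Then $\lceil\log^2d\rceil$ queries run gradient descent, projected onto a ball of radius $C_m\sqrt d$. A last query inserts the new entries.

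With probability tending to one, the objective is 1-strongly convex and $O(1)$-smooth, and no clipping occurs. Its minimizer then lies in the ball for a suitable constant $C_m$. Blurring changes its gradient there by $O(\sqrt{\nu d})$. Therefore
$$\|x_m\|\le C_m\sqrt d\ \text{ always},\qquad\nabla\Psi_m(x_m)=o(\sqrt d).\tag{4}$$

The *transcript* $\Pi_m$ lists, through phase $m$:

- all indices downloaded;
- the memory state after each window;
- for each query so far and each current cell, that cell's contribution to the sum.

It is a function of $\tilde D$. It determines the earlier transcripts, $x_m$, $v_m$ and all anchors. It takes at most $e^\ell$ values, where $\ell=O(KS+Bd\log^3d)$. Thus $B^p\ell=o(d^2)$ for every $p$.

**Lemma 2.** (a) Fix a value $\pi$ of $\Pi_l$ and a cell $\bar e$ of downloaded examples. Let $N$ be the union of the windows containing $\bar e$. Then
$$\mathbf 1\{\Pi_l=\pi\}=R(\tilde D_N)\,R'(\tilde D_{\bar e^c})$$
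for indicator functions $R,R'$ that involve only downloaded examples.

(b) For $m>l$, $\Pi_m$ is a function of $\Pi_l$ and the examples downloaded in phases $l+1,\dots,m$.

*Proof.* The value $\pi$ fixes all indices, cells and query points. By induction along the run, $\Pi_l=\pi$ holds exactly when every window makes the listed requests and state transition, and every cell produces the listed sums. Each of these conditions involves one window or one cell. Let $R$ collect those that involve $\bar e$.

For (b), later queries involve only examples downloaded later. A new cell either consists of such examples or is the unread remainder of an old cell. In the second case its sums are obtained by subtraction. ∎

#### Step 3: The inductive claim

Let $Y\sim N(\eta\theta,\eta I)$ be independent of everything else given $\theta$. The number $\eta\le1/K$ is chosen in Lemma 4, independently of the induction below. For a small set $N$ determined by $\Pi_m$, let $\mathcal F_m(N)$ be generated by $\Pi_m$, $Y$ and $D_{N\cup V_m}$.

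**Lemma 3.** For each $m\le M$, uniformly over such $N$,
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\theta\mid\mathcal F_m(N))\,\Big\|\,N(x_m,H_m^{-1})\Big)=o(d).$$

The proof occupies Steps 3–6. Fix $m$, and assume the lemma for all earlier phases.

Differentiating the likelihood under the integral sign shows that the gradient of the log posterior density is
$$\mathbb E\Big[-\theta+(Y-\eta\theta)-\sum_{i=1}^n\nabla f_i(\theta)\ \Big|\ \mathcal F_m(N),\theta\Big].$$
By Lemma 2, examples never downloaded keep their original law given $\theta$, so they contribute zero. The remaining expression inside the expectation equals
$$-H_m(\theta-x_m)-\nabla\Psi_m(x_m)+(Y-\eta\theta)+\sum_{i\in O_m}\zeta_i,\qquad\zeta_i=\Big(\gamma_iI-\frac{a_ia_i^\top}{\sigma^2}\Big)(\theta-\phi_i).$$
The two middle terms are $o(\sqrt d)$. By (F1), it suffices to prove for each $l<m$ that
$$\mathbb E\Big[\sum_{i\in O_m\text{ last read in phase }l}\zeta_i\ \Big|\ \mathcal F_m(N),\theta\Big]=o(\sqrt d).\tag{5}$$
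For $m=1$ there is nothing to prove.

Fix $l<m$. Write $x=x_l$, $v=v_l$, $V=V_l$ and $\omega=A(\theta-x)$. Let $\bar x=x/\|x\|$, with $\bar x=0$ if $x=0$.

The induction hypothesis and (F1) give a coupling $\theta-x=g+o(\sqrt d)$, where $g\sim N(0,H_l^{-1})$ given $\mathcal F_l(\emptyset)$. We have $\operatorname{tr}(A_V^\top A_VH_l^{-1})=\sigma^2(d-\Lambda_l\operatorname{tr}H_l^{-1})$. So (F2), (3) and the variance formula for Gaussian quadratic forms yield
$$\frac{\|\theta-x\|^2}d=v+o(1),\qquad\langle\bar x,\theta-x\rangle=o(\sqrt d),\qquad\|\omega_V\|^2=|V|\frac{\sigma^2v}{\sigma^2+v}+o(d).\tag{6}$$
The entries of $A_Vg$ have bounded fourth moments. By Cauchy–Schwarz,
$$\omega_X=o(\sqrt d)\quad\text{for every random }X\subseteq V\text{ with }|X|=o(n).\tag{7}$$

#### Step 4: A separate posterior for each example

Let $L_i$ be the event that $i\in V$ and $i$ is light after phase $l$. On $L_i$, let $\bar e_i$ be the cell of $i$ after phase $l$, and let $N_i$ be the union of its windows.

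Follow the run from the end of phase $l$ until just before $i$ is downloaded again, or until the end of phase $m$ if that comes first. Let $e_i\ni i$ be the set of examples in $\bar e_i$ that are not downloaded during this stretch. Let $\alpha_i$ record $e_i$ and the length of the stretch. Off $L_i$, take $N_i$ empty and $\alpha_i$ constant.

Let $\mathcal G_i$ be generated by $\mathcal F_l(N_i)$ and $\alpha_i$, and write $\mathbb E_i$ for expectation given $\mathcal G_i$. On $L_i$ define
$$\hat x_i=\mathbb E_i\theta,\qquad C_i=\operatorname{Cov}(\theta\mid\mathcal G_i),\qquad\xi_i=\langle a_i,\theta-\hat x_i\rangle,\qquad s_i=\frac{y_i-\langle a_i,\theta\rangle}{\sigma^2}.$$
Then $\mathbb E_i\xi_i=0$ and $s_i=\mathbb E_is_i-\xi_i/\sigma^2$. Both $\xi_i$ and $s_i$ have bounded moments. Every expression indexed by $i$ is taken to be zero off $L_i$.

The variable $\alpha_i$ comes from after phase $l$, but it carries little information. A cell lies inside a window, so given $\Pi_l$ it takes at most $2^{|\bar e_i|}(T+1)=e^{o(d)}$ values. Conditioning on it adds $o(d)$ to the divergence in Lemma 3.

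By (F1), the distance $\mathsf w_i$ in $W_2$ from $\mathrm{Law}(\theta\mid\mathcal G_i)$ to $N(x,H_l^{-1})$ is therefore $o(\sqrt d)$. For every unit vector $u$ we have $\mathbb E_i\langle u,\theta-x\rangle^2\le(1+\mathsf w_i)^2$. Hence, uniformly in $i$,
$$\hat x_i-x=o(\sqrt d),\qquad\mathbb E_i[\xi_is_i(\theta-x)]=o(\sqrt d).\tag{8}$$

Let $\mathcal H_i$ be generated by $\Pi_l,\alpha_i,\theta,Y,A,y$ and the rows of $Z$ outside $e_i$. Put $\bar z_i=\mathbb E[z_i\mid\mathcal H_i]$.

**Lemma 4 (Decoupling).** On $L_i$, the mean $\hat x_i$ is $\mathcal H_i$-measurable and $\bar z_i$ is $\mathcal G_i$-measurable. For a suitable $\eta\le1/K$ and all pairs $l<m$,
$$\sum_i\mathbb E\|\bar z_i\|^2\le\frac{2B\ell}d,\qquad\sum_i\mathbb E\|C_ia_i\|^2\le M^2Kn.\tag{9}$$

*Proof.* Fix values $\pi$ of $\Pi_l$ and $\alpha$ of $\alpha_i$, with set $e$. On $\{\Pi_l=\pi\}$, we can test whether $\alpha_i=\alpha$ by running the algorithm from its recorded state. We reject if it requests an example of $e$ during the stretch, so the test never reads $e$. By Lemma 2(a),
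$$\mathbf 1\{\Pi_l=\pi,\ \alpha_i=\alpha\}=R(\tilde D_{N_i})\,R''(\tilde D_{e^c}).$$

The factor $R$ is $\mathcal G_i$-measurable and cancels from the posterior of $\theta$. That posterior is thus proportional to $e^{-f_i(\theta)}$ times a function of $\theta$ that involves neither $a_i$ nor $\tilde A_e$. In particular, $\hat x_i$ is $\mathcal H_i$-measurable.

Given $\mathcal H_i$, the law of $Z_e$ is its Gaussian law conditioned on $R=1$. This law depends only on $\pi$, $e$ and the data of $N_i$ other than $Z_e$. So $\bar z_i$ is $\mathcal G_i$-measurable.

For the first inequality, fix a cell label and a value $\pi$, and let $\bar e$ be the resulting cell. Condition on $(\theta,Y,A,y,Z_{\bar e^c})$, but not on $\Pi_l=\pi$. The rows of $Z_{\bar e}$ are then independent $N(0,I/d)$ vectors.

Run the algorithm from the state recorded in $\pi$ to the end of phase $m$. Reveal each of these rows when it is first requested, and reveal the remaining ones together at the end. The preceding description defines vectors $\bar z_i^\pi$, each known before $z_i$ is revealed; use zero when the conditioning event is null. Consequently
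$$\mathbb E\exp\Big(d\sum_{i\in\bar e}\big(\langle\bar z_i^\pi,z_i\rangle-\tfrac12\|\bar z_i^\pi\|^2\big)\Big)=1.$$
Sum over $\pi$, keep only the term $\pi=\Pi_l$, and apply Jensen's inequality. Since $\bar z_i$ is a conditional mean of $z_i$, this gives $\frac d2\mathbb E\sum_{i\in\bar e}\|\bar z_i\|^2\le\ell$. Now sum over the labels.

For the second inequality, apply (F3) and sum over $i$ and over the pairs $l<m$. The integral over $\eta\in[0,1/K]$ is at most $M^2n$, so some $\eta$ in this interval works. ∎

**Lemma 5 (Integration by parts).** Let $U$ be a square-integrable, $\mathcal H_i$-measurable vector that vanishes off $L_i$. Suppose it is also a function of $(\theta,Y,\tilde A,y,(a_j)_{j\ne i})$. Then
$$\mathbb E[\xi_i\langle a_i,U\rangle]=\frac1d\,\mathbb E\big\langle U,\ \theta-\hat x_i+\xi_is_i\theta-\mathbb E_i[\xi_is_i\theta]\big\rangle+\sqrt{K-1}\ \mathbb E[\xi_i\langle\bar z_i,U\rangle].\tag{10}$$

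*Proof.* Condition on $(\theta,Y,\tilde A,y,(a_j)_{j\ne i})$. This fixes the whole run. The law of $a_i$ is then Gaussian, and the gradient of its log density is
$$-d\,a_i+d\sqrt{K-1}\,z_i+s_i\theta.$$
The posterior in Lemma 4 depends on $a_i$ only through $e^{-f_i(\theta)}$, and the $a_i$-gradient of $-f_i(\theta)$ is $s_i\theta$. Differentiating the posterior mean gives
$$\nabla_{a_i}\xi_i=\theta-\hat x_i-\mathbb E_i[\xi_is_i\theta].$$
Gaussian integration by parts in direction $U$ proves (10) with $z_i$ in place of $\bar z_i$. Since $\xi_iU$ is $\mathcal H_i$-measurable, we may replace $z_i$ by $\bar z_i$. ∎

#### Step 5: Adaptive selection creates no bias

Put $q_i=\langle a_i,\hat x_i-x\rangle$, so that $\omega_i=\xi_i+q_i$ on $L_i$. We show that
$$q=o(\sqrt d).\tag{11}$$
This does not follow from (8), because each error $\hat x_i-x$ could be aligned with its own $a_i$.

Apply (10) with $U=c\,(\theta-x)$, where $c=\mathbf 1_{L_i}\sigma^2/(\sigma^2+v)$. The left side is $\mathbb E[c\,\xi_i^2]$. On the right:

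- The term with $\theta-\hat x_i$ is $\mathbb E[cv]+o(1)$, by (6) and (8).
- The term with $\xi_is_i\theta$ is $\mathbb E[cv\,\xi_is_i]+o(1)=-\mathbb E[cv\,\xi_i^2]/\sigma^2+o(1)$, by (6).
- The term with $\mathbb E_i[\xi_is_i\theta]$ is $o(1)$. Conditioning on $\mathcal G_i$ replaces $\theta-x$ by $\hat x_i-x$, and (8) applies.
- The last term is $\sqrt{K-1}\,\mathbb E[c\langle C_ia_i,\bar z_i\rangle]$. By (9) and Cauchy–Schwarz, its sum over $i$ is $O(K\sqrt{B\ell})=o(d)$.

Rearranging and summing gives
$$\sum_i\mathbb E\xi_i^2=\mathbb E\sum_i\mathbf 1_{L_i}\frac{\sigma^2v}{\sigma^2+v}+o(d).$$
By (6) and (7), the right side equals $\sum_i\mathbb E[\mathbf 1_{L_i}\omega_i^2]+o(d)$. Orthogonality gives $\mathbb E[\mathbf 1_{L_i}\omega_i^2]=\mathbb E\xi_i^2+\mathbb Eq_i^2$, which proves (11).

#### Step 6: Closing the induction

Let $I$ be the set of examples in the sum (5) that are light and outside $N$. By (7), the other examples in that sum contribute $o(\sqrt d)$. The set $I$ is a union of cells after phase $m$.

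Consider a light cell $e$ after phase $m$ whose last window is in phase $l$. All $i\in e$ have $e_i=e$. They share the same conditioning $\mathcal G_i$, the same $\mathcal H_i$, and a common covariance $C$. For any matrix $X$ with rows indexed by $e$ that is measurable under this common $\mathcal G_i$,
$$\mathbb E\|X^\top\xi_e\|^2=\mathbb E\operatorname{tr}(XX^\top A_eCA_e^\top)\le\mathbb E\big[\|X\|\,\|X\|_F\,\|A\|\,\|CA_e^\top\|_F\big].$$
By (9), $\mathbb E\|CA_e^\top\|_F^2=O(Kd)$. We use three choices of $X$.

- Let $X=\bar Z_e$, with rows $\bar z_i$. It is a conditional mean of $Z_e$, so $\|X\|$ has bounded moments. Use $\|X\|_F\le(\sqrt d\,\|X\|\,\|X\|_F)^{1/2}$, Hölder's inequality and (9). The bound is $O\big(d\sqrt K(B\ell/d^2)^{1/4}\big)$.
- For the column $X=\hat s_e$, where $\hat s_i=\mathbb E_is_i$, the bound is $O(d\sqrt{Kd})$.
- For the column $X=A_e\bar x$, the bound is $O(\sqrt{Kd})$.

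Summing norms over at most $B$ cell labels gives
$$\sqrt K\,\bar Z_I^\top\xi_I=o(\sqrt d),\qquad\langle\hat s_I,\xi_I\rangle=o(d),\qquad\langle A_I\bar x,\xi_I\rangle=o(\sqrt d).\tag{12}$$
Put $\beta=|I|/d$ and $\chi=\|\omega_I\|^2/d$. By (11) and (12),
$$\frac1d\sum_{i\in I}\xi_is_i=-\chi/\sigma^2+o(1).$$

Let $U$ be a function of $\mathcal F_m(N)$ and $\theta$, with $U\perp x$ and $\mathbb E\|U\|^2\le d$. For $i\in I$, the cell $e_i$ is disjoint from $N$ and is not downloaded in phases $l+1,\dots,m$. By Lemma 2(b), the vector $U\mathbf 1\{i\in I\}$ therefore satisfies the hypotheses of Lemma 5.

Sum (10) over $i$. Since $U\perp x$, we may replace $\theta$ by $\theta-x$ in both $\xi_is_i\theta$ and $\mathbb E_i[\xi_is_i\theta]$. Then (8), (11) and (12) give
$$\mathbb E\langle U,Q\rangle=o(d),\qquad Q=A_I^\top\omega_I-(\beta-\chi/\sigma^2)(\theta-x),$$
uniformly in $U$.

Let $\bar Q$ and $\bar\chi$ be the expectations of $Q$ and $\chi$ given $\mathcal F_m(N)$ and $\theta$. Taking $U$ proportional to the component of $\bar Q$ orthogonal to $x$ shows that this component is $o(\sqrt d)$. The component along $\bar x$ is $o(\sqrt d)$ by (6), (11) and (12). Thus $\bar Q=o(\sqrt d)$.

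Take the inner product of $\bar Q$ with $(\theta-x)/d$. By (6), $\bar\chi=(\beta-\bar\chi/\sigma^2)v+o(1)$, and hence
$$\beta-\bar\chi/\sigma^2=\frac{\beta\sigma^2}{\sigma^2+v}+o(1).$$
Finally,
$$\sum_{i\in I}\zeta_i=\frac{\beta}{\sigma^2+v}(\theta-x)-\frac{A_I^\top\omega_I}{\sigma^2}.$$
Its conditional expectation is $-\bar Q/\sigma^2+o(\sqrt d)=o(\sqrt d)$. This proves (5), and with it Lemma 3. ∎

#### Step 7: The best order is cyclic

The output $\hat\theta$ is determined by $\Pi_M$. By Lemma 3, $\theta=x_M+g+o(\sqrt d)$, where $g\sim N(0,H_M^{-1})$ given $\mathcal F_M(\emptyset)$. If $u$ is a unit vector along $x_M-\hat\theta$, then
$$\|g+x_M-\hat\theta\|^2\ge\|g\|^2-\langle g,u\rangle^2.$$
By (F2),
$$\|\hat\theta-\theta\|^2/d\ge v_M-o_{\mathbb P}(1).\tag{13}$$

Put $\Gamma_m=1/v_m-1$ and $t_m=mt/M$. Let $m(i)$ be the last phase, up to $m$, in which $i$ was downloaded. By (3),
$$\Gamma_m=\frac1d\sum_{i\text{ downloaded by phase }m}\varphi(\Gamma_{m(i)})+o(1).\tag{14}$$
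The sum has at most $n\min(1,t_m)+O(1)$ terms. The $j$-th most recently downloaded distinct example has $t_{m(i)}\le t_m-j/n+t/M+o(1)$. Since $\varphi(\Gamma(\cdot))$ is nondecreasing and Lipschitz,
$$\frac1d\sum_i\varphi(\Gamma(t_{m(i)}))\le\Gamma(t_m)+C/M+o(1),$$
with $C$ independent of $M$.

Each phase accounts for at most $T/M+1$ terms in (14). Therefore $\epsilon_m=(\Gamma_m-\Gamma(t_m))_+$ satisfies, on every run,
$$\epsilon_m\le\frac CM+\frac{\delta t}M\sum_{l\le m}\epsilon_l+o(1).$$
For $M>2\delta t$, Gronwall's inequality gives $\epsilon_M=O(1/M)+o(1)$. Hence $v_M\ge v(t)-O(1/M)-o(1)$. Taking $M$ large in (13) proves (I). ∎

### 4.2 Scope of the assumptions

With $O(d^2\log d)$ bits, $n$ downloads suffice to compute the minimizer $x^\star$ of (1). By (F2), its error converges to the positive root $v_\infty$ of $1/v=1+\delta/(\sigma^2+v)$. The memory restriction in Theorem 1 is thus tight up to a logarithmic factor.

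We keep $t$ and $\sigma>0$ fixed as $d\to\infty$. The blurring in Step 1 needs some label noise, so we do not treat exactly noiseless labels or the exponentially small noise of [19]. The first two bounds below do hold at every positive noise level.

### 4.3 Consequences for estimation and optimization

**Corollary 1.** Consider algorithms with $o(d^2)$ bits and $tn$ downloads.

(a) For every $\sigma>0$, $v(t)\ge e^{-\delta t}$. If $\delta=1$, also $v(t)\ge1/(2t+3)$. In contrast, $v_\infty\le\sigma^2/(\delta-1)$ for $\delta>1$, and $v_\infty\le\sigma$ for $\delta=1$.

(b) The optimal limiting value of $\|\hat\theta-x^\star\|^2/d$ is $v(t)-v_\infty$. As $t\to\infty$ it equals $e^{-rt+o(t)}$, where $r>0$ solves
$$\alpha\,\frac{e^r-1}r=1,\qquad\alpha=\frac{\delta v_\infty^2}{(\sigma^2+v_\infty)^2}.$$

(c) If the indices are sampled independently and uniformly, the exponent in (b) is at most $1-\alpha$.

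*Proof.* (a) Since $\varphi(\Gamma)\le1+\Gamma$, the function $u=1+\Gamma$ satisfies $u(t)\le1+\delta\int_{(t-1)_+}^tu$. The function $e^{\delta t}$ is a supersolution, and so is $2t+3$ when $\delta=1$. Apply Gronwall's inequality. The bounds on $v_\infty$ follow from its equation.

(b) Given the data, $\theta-x^\star$ is centered Gaussian with covariance at most $I$, and its squared norm is $v_\infty d+o_{\mathbb P}(d)$. The first claim follows from Theorem 1 by expanding $\|\hat\theta-\theta\|^2$.

The function $\Gamma(t)$ increases to the unique fixed point $\Gamma_\infty$ of $\delta\varphi$ and stays below it. By concavity, $\alpha=\delta\varphi'(\Gamma_\infty)<1$. For $t\ge1$, the gap $\Delta=\Gamma_\infty-\Gamma$ satisfies $\Delta(t)=\int_{t-1}^t\alpha(s)\Delta(s)\,ds$, where the chord slopes $\alpha(s)$ decrease to $\alpha$. Comparison with exponentials gives the exponent $r$.

(c) The bound (13) is uniform over deterministic algorithms, so it holds given the sampled indices. In (14), the fraction of examples with $m(i)=l$ converges to $(1-e^{-t/M})e^{-(t_m-t_l)}$. As $M\to\infty$, (14) becomes $\Gamma'=\delta\varphi(\Gamma)-\Gamma$, whose exponent of convergence is $1-\alpha$. ∎

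For $\delta=1$ and small $\sigma$, we have $\alpha=1-2\sigma+O(\sigma^2)$ and $r=4\sigma+O(\sigma^2)$. The finite-sum condition number of (1) is $\kappa\sim n/\sigma^2$. Letting $d\to\infty$, then $\epsilon\to0$, then $\sigma\to0$, the optimal number of downloads is
$$(1+o(1))\,\tfrac14\sqrt{n\kappa}\,\ln(1/\epsilon).$$
Independent sampling needs asymptotically at least twice as many.

## 5 Some insights about the table

Equation (14) says what a stored example is worth. Its contribution to the posterior precision is $1/(d(\sigma^2+v))$, where $v$ is the error at its most recent download. Later progress does not increase this contribution until the example is read again. Every subquadratic-memory algorithm is therefore limited by a table of stale entries, whether or not it stores one. The best it can do is refresh the oldest entry, which is cyclic order.

The equation also explains the momentum. Once the error is $v$, a refresh should put weight $\sigma^2/(\sigma^2+v)$ on the new prediction and the rest on the anchor. For $n=d$ and small $\sigma$, this weight tends to about $\sigma\sim\sqrt{n/\kappa}$. That is the order of the parameter chosen in SSNM by a worst-case Lyapunov argument.

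## 6 Conclusions

We determined the tradeoff between downloads and error for noisy Gaussian regression from read-only data, over all adaptive algorithms with subquadratic memory. This gives the gap asked for in [19] at every fixed noise level, and shows that a cyclic table method is optimal. Exactly noiseless labels, memory of order $d^2$, and a number of epochs polynomial in $d$ remain open.

## References

1. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
2. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
3. P. Beame, T. S. Jayram, M. Saks. Time–space tradeoffs for branching programs. *JCSS*, 2001.
4. T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.
5. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
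6. A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Information and Inference*, 2013.
7. A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.
8. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*, 2020.
9. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
10. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Math. Programming*, 2018.
11. J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
12. X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. *FOCS*, 2023.
13. A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.
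14. V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sbornik*, 1967.
15. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.
16. OpenAI. Memory and precision in noiseless Gaussian regression; Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprints, github.com/openai/math, 2026.
17. R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
18. R. Rossetti, B. Nazer, G. Reeves. Linear operator approximate message passing: power method with partial and stochastic updates. *ISIT*, 2024.
19. V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
20. M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
21. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
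22. K. Zhou. Direct acceleration of SAGA using sampled negative momentum. arXiv:1806.11048, 2018.
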